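# Exactly Optimal Resilient Aggregation Rules for Distributed Learning Using Soft Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of Byzantine distributed learning is governed by the robustness coefficient of its aggregation rule. Four such coefficients are in common use, and for each of them the known upper and lower bounds differ by at least a constant factor. This paper determines all four exactly, in every dimension and for every number $f<n/2$ of faulty workers among $n$. We give a rule that is $(f,\frac{f}{n-f})$-resilient averaging in every norm. We give a second rule that is $(f,\frac{f}{n-2f})$-robust, even when the honest spread is measured by the top eigenvalue of the covariance instead of its trace. The second rule also has the smallest possible agnostic robustness coefficient. Both rules average the inputs with weights that minimize the logarithm of a clustering cost plus a logarithmic barrier. The optimal coefficients can be reached up to a factor $1+\varepsilon$ in polynomial time. For the second rule, the time is nearly linear when $\varepsilon$ and $f/n$ are fixed.

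## 1 Introduction

Large machine learning models are commonly trained by a server that combines update vectors from many workers. Some workers may be faulty or malicious (*Byzantine*), and a single one can move the plain average anywhere. The server therefore uses a resilient aggregation rule, whose output should stay close to the average of the honest vectors.

Four criteria make this requirement precise:

- $(f,\lambda)$-resilient averaging (Farhadkhani et al. 2022);
- $(\delta_{\max},\zeta)$-agnostic robustness (Karimireddy, He, and Jaggi 2022);
- $(f,\kappa)$-robustness (Allouah et al. 2023a);
- $(f,\xi)$-robust averaging (Allouah et al. 2023b).

With heterogeneous data, the last three coefficients multiply an error term that further training does not remove, so their exact values matter.

Yi et al. (2024, Theorem 2) bounded all four coefficients for two efficient rules, CenterwO and MeanwO. These rules average an approximately optimal 1-center or 1-mean cluster of $n-f$ inputs. We replace the cluster by fractional weights and obtain the best possible coefficients.

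**Related work.** Table 1 lists the best earlier guarantees that we know of. The lower bounds $\lambda\ge f/(n-f)$ and $\kappa\ge f/(n-2f)$ are due to Farhadkhani et al. (2022) and Allouah et al. (2023a).

Minimum diameter averaging (MDA; see Farhadkhani et al. 2022) and SMEA (Allouah et al. 2023b) enumerate all subsets of size $n-f$. The filter CAF (Allouah, Guerraoui, and Stephan 2025) runs in polynomial time. Gaucher, Dieuleveut, and Hendrikx (2026) obtain $\kappa=2f/(n-3f)$ for a Huber estimator when $n>3f$. Bareilles et al. (2026) bound the coefficients of Krum and MultiKrum from both sides.

| | Yi et al. (2024) | Best other bound | This paper (optimal) |
|---|---|---|---|
| $\lambda$ | $\frac{(2\sqrt2+1)f}{n-f}$ | $\frac{2f}{n-f}$ (MDA) | $\frac{f}{n-f}$ |
| $\zeta$ | $\frac{3(1+2\nu)}{8\nu^2}$ (see Remark 3) | $\frac{n}{n-3f}$ (from Huber's $\kappa$) | $\frac{n(n-f-1)}{2(n-f)(n-2f)}\le\frac1{4\nu}$ |
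| $\kappa$ | $6U$ | $\frac{2f}{n-3f}$ (Huber), $4U$ (SMEA) | $\frac{f}{n-2f}$ |
| $\xi$ | $\min\{8f+2,\,6(n-f),\,6d\}\,U$ | $4U$ (SMEA), $6U$ (CAF) | $\frac{f}{n-2f}$ |

*Table 1: Coefficients in dimension $d$, with $U=f(n-f)/(n-2f)^2$ and $\nu=1/2-\delta_{\max}$.*

The last criterion is closely related to robust mean estimation under bounded covariance. Reweighting the data to reduce the top eigenvalue goes back to Diakonikolas et al. (2016). Cheng et al. (2020) showed that stationary points of that objective are good estimates. Zhu, Jiao, and Steinhardt (2020) showed that this holds only for outlier fractions below $1/3$; see also Oliveira, Rico, and Thompson (2026).

Two further results concern the stronger model in which the adversary *replaces* samples. Given a covariance bound $\sigma^2$, the sum-of-squares algorithm of Chen, Sridharan, and Steurer (2025) has squared error $8\sigma^2f/(n-2f)$. Gupta, Hopkins, and Price (2024) show that, for small outlier fractions, the optimal error in dimension $d$ exceeds the one-dimensional error by Jung's factor $\sqrt{2d/(d+1)}$. Our results show that Byzantine aggregation incurs no such loss.

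**Main contributions.** This paper

1. determines the optimal value of all four coefficients, through two rules called SoftCenter and SoftMean (Theorem 1);
2. gives polynomial-time algorithms within a factor $1+\varepsilon$ of these values, including a nearly linear-time algorithm for SoftMean (Theorem 2);
3. deduces the exact limiting error of Byzantine learning under bounded heterogeneity (Corollary 1).

**Outline.** Section 2 fixes the setting and the criteria. Section 3 defines the rules and states the results. Section 4 concludes. All proofs are in the appendix.

## 2 Byzantine Resilient Aggregation

### 2.1 Problem Setup

The server receives vectors $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, of which $f$ may be arbitrary. We assume $1\le f<n/2$ and write $m=n-f$. Throughout, $S$ denotes a subset of $[n]$ of size $m$, and $B=[n]\setminus S$. Any two sets of size $m$ intersect. We put $d_{ij}=\|x_i-x_j\|$ and

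$$\bar x_S=\frac1m\sum_{i\in S}x_i,\qquad D_S=\max_{i,j\in S}d_{ij},\qquad M_S=\frac1m\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top .$$

An aggregation rule $F$ sees only $X$ and $f$. Running times count arithmetic operations on real numbers, including square roots.

### 2.2 Robustness Criteria

**Definition 1.** A rule $F$ is

- *$(f,\lambda)$-resilient averaging* if $\|F(X)-\bar x_S\|\le\lambda D_S$ for all $X$ and $S$;
- *$(f,\kappa)$-robust* if $\|F(X)-\bar x_S\|^2\le\kappa\operatorname{tr}M_S$ for all $X$ and $S$;
- *$(f,\xi)$-robust averaging* if $\|F(X)-\bar x_S\|^2\le\xi\,\lambda_{\max}(M_S)$ for all $X$ and $S$.

**Definition 2.** Let $f/n\le\delta_{\max}<1/2$. A rule $F$ is *$(\delta_{\max},\zeta)$-agnostic robust* if
$$\mathbb E\|F(X)-\bar x_S\|^2\le\zeta\,\frac fn\,\rho^2$$
for every $S$, every $\rho\ge0$, and every random $X$ with $\mathbb E\,d_{ij}^2\le\rho^2$ for all $i,j\in S$. As in Yi et al. (2024), the inputs need not be independent.

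## 3 A Framework for Optimal Aggregation

### 3.1 Soft 1-Center/Mean Clustering with Outliers

A *soft cluster* is a point of the polytope
$$P=\Big\{p\in[0,1]^n:\ \sum_ip_i=m\Big\},$$
whose vertices are the indicator vectors $\mathbf 1_S$. For any nonzero weight vector $p\ge0$, let
$$\mu(p)=\frac{\sum_ip_ix_i}{\sum_ip_i},\qquad M(p)=\sum_ip_i\,(x_i-\mu(p))(x_i-\mu(p))^\top .$$

Let $r_i$ be the smallest radius of a ball centered at $x_i$ that contains $m$ inputs. This is the score used by CenterwO. The case where some $r_i$ vanishes is treated separately. Otherwise we split each distance in proportion to these radii, and define
$$a_{ij}=\frac{r_i\,d_{ij}}{r_i+r_j},\qquad \Gamma_{ij}(p)=p_ia_{ij}^2+p_ja_{ji}^2+2a_{ij}a_{ji}\,(p_i+p_j-1)_+ .$$
The next lemma says that $\max_{i,j}\Gamma_{ij}$ is a convex substitute for the squared diameter.

**Lemma 1.** *Each $\Gamma_{ij}$ is convex. Moreover, $\Gamma_{ij}(\mathbf 1_S)\le D_S^2$ for every $S$, and $\Gamma_{ij}(p)\ge p_ip_jd_{ij}^2$ for every $p\in P$.*

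The cost of a soft cluster is
$$\Gamma(p)=\begin{cases}f\cdot\max_{i,j}\Gamma_{ij}(p)&\text{(SoftCenter)},\\ \lambda_{\max}(M(p))&\text{(SoftMean)}.\end{cases}$$

> **Algorithm 1: SoftCenter/SoftMean**
>
> 1. If $m$ of the inputs coincide, return their common value.
> 2. Find a minimizer $p\in P$ of $\ \Phi(p)=f\log\Gamma(p)-\sum_{i=1}^n\log p_i$.
> 3. Return $\mu(p)$.

The barrier is the one used in empirical likelihood (Owen 1988). For $d=1$, the stationarity equations of SoftMean are the likelihood equations of a Student-$t$ location–scale model with $n/f-1$ degrees of freedom (Kent and Tyler 1991).

### 3.2 Analysis of the Rules

Both rules are analyzed through the quantities
$$\chi_S(p)=\sum_{j\in S}\frac{1-p_j}{p_j},\qquad \Lambda_S(z)=\lambda_{\max}\Big(\sum_{j\in S}(x_j-z)(x_j-z)^\top\Big).$$

**Lemma 2.** *Let $p\in P$ have positive entries. Put $b_S=fD_S^2$ for SoftCenter and $b_S=\Lambda_S(\mu(p))$ for SoftMean. Then for every $S$:*

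*(i) $m^2\|\mu(p)-\bar x_S\|^2\le\Gamma(p)\,\chi_S(p)$;*

*(ii) $\Gamma((1-t)p+t\mathbf 1_S)\le(1-t)\Gamma(p)+t\,b_S$ for all $t\in[0,1]$.*

The derivative of the barrier in the direction $\mathbf 1_S-p$ is exactly $f-\chi_S(p)$. At a minimizer, part (ii) therefore bounds the *product* in part (i) by $fb_S$. Neither factor has to be bounded separately, and so no constant is lost.

**Theorem 1.** *Let $d\ge1$, $f\ge1$ and $f/n\le\delta_{\max}<1/2$. The SoftCenter rule is*

- *$\big(f,\frac f{n-f}\big)$-resilient averaging.*

*The SoftMean rule is*

- *$\big(\delta_{\max},\frac{n(n-f-1)}{2(n-f)(n-2f)}\big)$-agnostic robust,*
- *$\big(f,\frac f{n-2f}\big)$-robust,*
- *$\big(f,\frac f{n-2f}\big)$-robust averaging.*

*These guarantees also hold if Step 2 returns any local minimizer with positive entries. For every $n$, $f$ and $d$, no rule has a smaller coefficient under any of the four criteria.*

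**Remark 1.** The proof for SoftCenter uses no inner product. Its guarantee holds for every norm on $\mathbb R^d$, with all distances measured in that norm.

**Remark 2.** The value of $\xi$ improves on that of CAF by the factor $6(n-f)/(n-2f)$, which is unbounded as $f/n\to1/2$. In addition, the barrier removes the threshold $1/3$ that limits stationary points of the unpenalized spectral objective.

**Remark 3.** Yi et al. also state $\zeta=\frac{18+8\sqrt2}{(1+2\nu)^2}\frac fn$ for CenterwO. The optimal $\zeta$ in Theorem 1 is at least $1/2$, so this cannot hold under Definition 2 when $f/n$ is small. Their argument squares the diameter bound, which requires the stronger hypothesis $\mathbb E D_S^2\le\rho^2$. Under that hypothesis, SoftCenter gives the smaller value $\zeta=\frac{nf}{(n-f)^2}\le\frac4{(1+2\nu)^2}\frac fn$.

Theorem 1 also gives the exact price of heterogeneity in learning. Let $\mathcal H$ be the set of $m$ honest workers, let $\mathcal L_i$ be their losses, and let $\mathcal L_{\mathcal H}$ be the average loss.

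**Corollary 1.** *Suppose that $\mathcal L_{\mathcal H}$ is $L$-smooth and bounded below. Suppose also that, at every $\theta$, the covariance of the honest gradients has top eigenvalue at most $G^2$. Then gradient descent with step $1/L$ and SoftMean aggregation satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\frac{f}{n-2f}\,G^2+\frac{2L\,(\mathcal L_{\mathcal H}(\theta_0)-\inf\mathcal L_{\mathcal H})}{T}.$$
*No algorithm can guarantee $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2<\frac f{n-2f}G^2$ for its output $\hat\theta$, even if $G^2$ bounds the trace of that covariance.*

The earlier lower bound of Allouah et al. (2023c) is smaller by a factor of $4$.

### 3.3 Efficient Approximation Algorithms

The objective $\Phi$ is not convex. For SoftCenter, we reduce the problem to a bisection over convex programs. For SoftMean, we use the reweighting scheme in Algorithm 2. Its scores, and their computation by sketching, follow Dong, Hopkins, and Li (2019) and Diakonikolas et al. (2022).

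Given $\varepsilon\in(0,1]$, set
$$\alpha=\frac{\varepsilon(n-2f)}{5n},\qquad g=(1+\alpha)f,\qquad\beta=\frac{\alpha^2}{64},\qquad h=\frac\beta k,$$
where $k$ is the smallest odd positive integer with $n^{1/k}\le1+\alpha$.

> **Algorithm 2: Approximate SoftMean**
>
> 1. Let $c$ be a coordinate-wise median of $X$ and let $\ell_i=\|x_i-c\|$. Let $\ell$ be the $\lceil g\rceil$-th largest $\ell_i$. If $\ell=0$, return $c$.
> 2. Set $p_i=\ell^2/\max\{\ell^2,\ell_i^2\}$ for all $i$.
> 3. Put $y_i=x_i-\mu(p)$, $M=M(p)$ and $\tau_i^*=g\,y_i^\top M^{k-1}y_i/\operatorname{tr}M^k$. Compute scores $\tau_i$ with $|\tau_i-\tau_i^*|\le\beta\tau_i^*$ and $\sum_ip_i\tau_i=g$.
> 4. Put $e_i=1-p_i-p_i\tau_i$, $\ u_i=\max\{e_i,-1\}$ and $W=\sum_ie_iu_i$.
> 5. If $W\le\alpha^2f/4$, return $\mu(p)$. Otherwise replace each $p_i$ by $p_i(1+hu_i)$ and go to Step 3.

Since $\sum_ip_i\tau_i^*=g$, the exact scores are admissible in Step 3.

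**Theorem 2.** *Let $1\le f<n/2$ and $\varepsilon\in(0,1]$.*

*(a) There is a deterministic $\big(f,(1+\varepsilon)\frac f{n-f}\big)$-resilient averaging rule with running time $O(n^2d)+\operatorname{poly}(n,\log(1/\varepsilon))$.*

*(b) Algorithm 2 stops after $O(\alpha^{-5}\log^2n)$ iterations. Its output $z$ satisfies*
$$\|z-\bar x_S\|^2\le(1+\varepsilon)\frac f{n-2f}\,\lambda_{\max}(M_S)\qquad\text{for all }S.$$
*With exact scores, it is deterministic and takes time $O(n^2d+n^3\alpha^{-5}\log^2n\log k)$. Its coefficients $\zeta,\kappa,\xi$ are then within a factor $1+\varepsilon$ of optimal.*

*(c) For $\eta\in(0,1)$, a randomized implementation satisfies the inequality in (b) with probability at least $1-\eta$, in time $O\big(nd\,\alpha^{-10}\log^3n\,\log\frac n{\alpha\eta}\big)$.*

Since $1/\alpha\le5n/\varepsilon$, these bounds are polynomial for every $f<n/2$. They do not depend on the magnitude of the Byzantine vectors.

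## 4 Conclusion and Future Work

Soft clustering with a logarithmic barrier attains the optimal coefficient under each of the four criteria, and these coefficients can be approached arbitrarily well in polynomial time. We do not know whether a single rule can be exactly optimal for both $\lambda$ and $\xi$. Our results are theoretical. We have not optimized the powers of $1/\alpha$ in Theorem 2, and we leave an empirical study to future work.

## Organization of the Appendix

Appendix A proves Lemmas 1 and 2. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Theorem 2(a), and Appendix D proves Theorem 2(b) and (c).

We use three elementary facts. First, a second moment matrix is smallest at the mean:
$$M(p)\preceq\sum_ip_i(x_i-z)(x_i-z)^\top\qquad\text{for every }z.\tag{1}$$

Second, for positive weights $p_i$, reals $w_i$ and vectors $y_i$, the Cauchy–Schwarz inequality in each direction gives
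$$\Big\|\sum_iw_iy_i\Big\|^2\le\Big(\sum_i\frac{w_i^2}{p_i}\Big)\,\lambda_{\max}\Big(\sum_ip_iy_iy_i^\top\Big).\tag{2}$$

Third, $\sum_{j\in S}(x_j-z)(x_j-z)^\top=mM_S+m(\bar x_S-z)(\bar x_S-z)^\top$. Hence $\Lambda_S(z)\le m\lambda_{\max}(M_S)+m\|z-\bar x_S\|^2$, and for $0\le t<m$,
$$m^2\|z-\bar x_S\|^2\le t\,\Lambda_S(z)\quad\Longrightarrow\quad\|z-\bar x_S\|^2\le\frac t{m-t}\,\lambda_{\max}(M_S).\tag{3}$$

## A Proof of the Properties of the Costs

Write $q_i=1-p_i$.

*Proof of Lemma 1.* Convexity is immediate from the definition.

The balls defining $r_i$ and $r_j$ share an input, so $d_{ij}\le r_i+r_j$. Hence $a_{ij}\le r_i$. Also $a_{ij}+a_{ji}=d_{ij}$, and $r_i\le D_S$ whenever $i\in S$. The value $\Gamma_{ij}(\mathbf 1_S)$ equals

- $d_{ij}^2$ if both $i$ and $j$ lie in $S$;
- $a_{ij}^2$ if only $i$ does, and $a_{ji}^2$ if only $j$ does;
- $0$ if neither does.

Each of these is at most $D_S^2$.

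For the last claim, note that $p_ip_j-(p_i+p_j-1)_+=\min\{p_ip_j,q_iq_j\}$. Therefore
$$\Gamma_{ij}(p)-p_ip_jd_{ij}^2=p_iq_ja_{ij}^2+p_jq_ia_{ji}^2-2a_{ij}a_{ji}\min\{p_ip_j,q_iq_j\}.$$
By the AM–GM inequality, the first two terms sum to at least $2a_{ij}a_{ji}\sqrt{p_ip_jq_iq_j}$. So the right-hand side is nonnegative. ∎

*Proof of Lemma 2.* **SoftCenter.** Since $\sum_ip_i=m$, we have $\sum_{j\in S}q_j=\sum_{i\in B}p_i$. Call this common value $\sigma$; it is positive. Then
$$m(\bar x_S-\mu(p))=\sum_{j\in S}q_jx_j-\sum_{i\in B}p_ix_i=\frac1\sigma\sum_{i\in B,\,j\in S}p_iq_j\,(x_j-x_i).$$
The weights $p_iq_j$ sum to $\sigma^2$. We apply the triangle and Cauchy–Schwarz inequalities, and then Lemma 1:
$$m^2\|\bar x_S-\mu(p)\|^2\le\sum_{i\in B,\,j\in S}p_iq_jd_{ij}^2\le\sum_{i\in B,\,j\in S}\frac{q_j}{p_j}\cdot\frac{\Gamma(p)}f=\Gamma(p)\chi_S(p).$$
The last equality uses $|B|=f$. This proves (i). Part (ii) holds because $\Gamma$ is convex and $\Gamma(\mathbf 1_S)\le fD_S^2$.

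**SoftMean.** Let $s=\mathbf 1_S$ and $y_i=x_i-\mu(p)$. Since $\sum_ip_iy_i=0$, we have $m(\bar x_S-\mu(p))=\sum_i(s_i-p_i)y_i$. Moreover,
$$\sum_i\frac{(s_i-p_i)^2}{p_i}=\sum_{j\in S}\frac1{p_j}-2m+m=\chi_S(p).$$
So (2) gives (i); this is the classical Hammersley–Chapman–Robbins bound. By (1) with $z=\mu(p)$,
$$M((1-t)p+ts)\preceq(1-t)M(p)+t\sum_{j\in S}y_jy_j^\top.$$
Taking top eigenvalues gives (ii). ∎

## B Proof of the Optimality of SoftCenter and SoftMean

*Proof of Theorem 1.* **Coinciding inputs.** Suppose that $m$ inputs equal $z$. Then $m(\bar x_S-z)=\sum_{j\in S}(x_j-z)$ has at most $f$ nonzero terms. Some input indexed by $S$ equals $z$, so each term has norm at most $D_S$. This gives the first inequality below, and (2) with unit weights gives the second:
$$m\|z-\bar x_S\|\le fD_S,\qquad\qquad m^2\|z-\bar x_S\|^2\le f\Lambda_S(z).\tag{4}$$

**The general case.** Now suppose that no $m$ inputs coincide. Every $p\in P$ has at least $m$ positive entries, so its support contains two distinct vectors. Hence $\Gamma(p)>0$; for SoftCenter this uses Lemma 1. Thus $\log\Gamma$ is continuous on the compact set $P$. It follows that $\Phi$ attains its minimum, and does so at a point with positive entries.

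Let $p$ be any local minimizer with positive entries. Fix $S$ and let $s=\mathbf 1_S$. For small $t>0$, Lemma 2(ii) gives
$$0\le\Phi((1-t)p+ts)-\Phi(p)\le f\log\Big(1+t\Big(\frac{b_S}{\Gamma(p)}-1\Big)\Big)-\sum_i\log\Big(1+t\Big(\frac{s_i}{p_i}-1\Big)\Big).$$
Divide by $t$ and let $t\to0$. Since
$$\sum_i\Big(\frac{s_i}{p_i}-1\Big)=\chi_S(p)+m-n=\chi_S(p)-f,\tag{5}$$
we obtain $0\le fb_S/\Gamma(p)-\chi_S(p)$. Lemma 2(i) now yields
$$m^2\|\mu(p)-\bar x_S\|^2\le\Gamma(p)\chi_S(p)\le fb_S.$$

So in all cases the output of SoftCenter satisfies the first inequality in (4), and the output of SoftMean satisfies the second.

**The four coefficients.** The first inequality in (4) gives $\lambda=f/m$. By (3), the second gives $\xi=f/(n-2f)$. Since $\lambda_{\max}(M_S)\le\operatorname{tr}M_S$, the same value is valid for $\kappa$. In the setting of Definition 2,
$$\mathbb E\operatorname{tr}M_S=\frac1{2m^2}\sum_{i,j\in S}\mathbb E\,d_{ij}^2\le\frac{m-1}{2m}\rho^2.\tag{6}$$
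This gives $\zeta=\frac nf\cdot\frac f{n-2f}\cdot\frac{m-1}{2m}$, as claimed.

**Lower bounds.** The bounds for $\lambda$, $\kappa$ and $\xi$ are known, and we include the short argument. Let $v$ be a unit vector. Take $f$ copies of $v$, $f$ copies of $-v$, and $n-2f$ zeros. Let $S_\pm$ omit the copies of $\mp v$. Then
$$\bar x_{S_\pm}=\pm\frac fm\,v,\qquad D_{S_\pm}=1,\qquad\operatorname{tr}M_{S_\pm}=\lambda_{\max}(M_{S_\pm})=\frac{f(n-2f)}{m^2}.$$
Every point is at distance at least $f/m$ from one of the two means. Hence $\lambda\ge f/m$ and $\kappa,\xi\ge f/(n-2f)$.

For $\zeta$, first apply Definition 2 with $\rho=0$. It shows that $F$ returns $0$ almost surely on each fixed input containing $m$ zeros. Now fix $S$. Set $x_i=v$ on a uniformly random $f$-element subset of $S$, and $x_i=0$ elsewhere. The input always contains $m$ zeros, so the squared error is $f^2/m^2$. For distinct $i,j\in S$ we have $\mathbb E\,d_{ij}^2=\frac{2f(m-f)}{m(m-1)}$. Therefore
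$$\zeta\ge\frac nf\cdot\frac{f^2}{m^2}\cdot\frac{m(m-1)}{2f(m-f)}=\frac{n(m-1)}{2m(n-2f)}.\qquad∎$$

*Proof of Corollary 1.* The upper bound uses the standard argument for biased gradients (Ajalloeian and Stich 2020). Let $z_t$ be the aggregate at step $t$ and let $\nabla_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$. Smoothness gives
$$\mathcal L_{\mathcal H}(\theta_{t+1})-\mathcal L_{\mathcal H}(\theta_t)\le-\frac{\langle\nabla_t,z_t\rangle}L+\frac{\|z_t\|^2}{2L}=\frac{\|z_t-\nabla_t\|^2-\|\nabla_t\|^2}{2L}.$$
By Theorem 1, $\|z_t-\nabla_t\|^2\le\frac f{n-2f}G^2$. Summing over $t$ proves the bound.

For the lower bound, scale the three-cluster input above so that $\operatorname{tr}M_{S_\pm}=G^2$. Give worker $i$ the loss $\frac1{2L}\|L\theta-x_i\|^2$, and let every worker follow the protocol. The output $\hat\theta$ has the same law whether $\mathcal H=S_+$ or $\mathcal H=S_-$. The two gradients at $\hat\theta$ are $L\hat\theta\mp\bar x_{S_+}$. Their squared norms average to at least $\|\bar x_{S_+}\|^2=\frac f{n-2f}G^2$. ∎

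## C Proof of the Approximation of SoftCenter

*Proof of Theorem 2(a).* Compute all distances and radii in time $O(n^2d)$. If some $r_i$ is zero, return $x_i$ and use (4).

Otherwise translate and scale so that the smallest radius is $1$ and belongs to an input at the origin. Then $D_S\ge1$ for every $S$. Let $K$ index $m$ inputs in the unit ball.

**Step 1: bounding the range.** Let $R=\lceil10n/\varepsilon\rceil$. Project each input of norm greater than $R$ radially onto the sphere of radius $R$. The inputs in $K$ are not moved. We claim that any $z$ satisfying the required guarantee for the new inputs also satisfies it for the original ones.

This is clear for a set $S$ with no moved input. Otherwise, let $R_S>R$ be the largest original norm in $S$. Since $S$ meets $K$, we have $D_S\ge R_S-1$. At most $f$ indices of $S$ lie outside $K$, so
$$\|\bar x_S\|\le1+\frac fmR_S\le2+\frac fmD_S.$$
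The guarantee for the set $K$ gives $\|z\|\le\|\bar x_K\|+2D_K\le5$. Thus $\|z-\bar x_S\|\le\frac fmD_S+7$. Finally, $\varepsilon\frac fmD_S\ge\frac\varepsilon n(R-1)\ge7$, which proves the claim.

From now on we work with the new inputs. They satisfy $1\le D_S\le2R$ for all $S$, because a set containing a moved input also meets $K$.

Put $Q=8nR^2$. On $P$, the cost $\Gamma$ is at most $Q$ and is $Q$-Lipschitz. It is also at least $1/Q$. Indeed, the $f+1$ smallest entries of any $p\in P$ sum to at least $1$, so the $m$ largest entries are each at least $1/n$. Two of the corresponding inputs are at distance at least $1$, and Lemma 1 gives $\Gamma(p)\ge n^{-2}\ge1/Q$.

**Step 2: a family of convex programs.** For $\gamma\in[1/Q,Q]$, let $p^\gamma$ minimize
$$\frac f\gamma\,\Gamma(p)-\sum_i\log p_i$$
over $P$. This objective is $1$-strongly convex. Moving from $p^\gamma$ towards $\mathbf 1_S$, and using Lemma 2(ii) and (5), we get
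$$\gamma\,\chi_S(p^\gamma)\le f\big(fD_S^2+\gamma-\Gamma(p^\gamma)\big).\tag{7}$$

In particular $\chi_S(p^\gamma)\le f(Q^2+1)$ for all $S$, so every entry of $p^\gamma$ is at least $1/(2nQ^2)$. We add these lower bounds as constraints. The objective is then Lipschitz with a constant polynomial in $Q$.

The ellipsoid method minimizes a Lipschitz convex function over an explicit polytope in time polynomial in the description length and in the logarithms of the Lipschitz constant and the inverse accuracy (Grötschel, Lovász, and Schrijver 1988). By strong convexity, it therefore computes $p^\gamma$ to any accuracy $\vartheta$ in time $\operatorname{poly}(n,\log(Q/\vartheta))$.

**Step 3: bisection.** Let $\varphi(\gamma)=\Gamma(p^\gamma)-\gamma$. Then $\varphi(1/Q)\ge0\ge\varphi(Q)$. Adding the strong convexity inequalities at $p^\gamma$ and $p^{\gamma'}$ gives
$$\|p^\gamma-p^{\gamma'}\|^2\le f\,\Big|\frac1\gamma-\frac1{\gamma'}\Big|\,\big|\Gamma(p^\gamma)-\Gamma(p^{\gamma'})\big|.$$
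Hence $\|p^\gamma-p^{\gamma'}\|\le fQ^3|\gamma-\gamma'|$, and $\varphi$ is $(fQ^4+1)$-Lipschitz.

Set $\vartheta=\varepsilon/(2Q)$ and bisect, evaluating $\varphi$ to accuracy $\vartheta/2$. Stop if the computed value is at most $\vartheta/2$ in absolute value. Otherwise its sign is correct, and we keep the half-interval on which $\varphi$ changes sign. After $O(\log(Q/\vartheta))$ steps we obtain a $\gamma$ with $|\varphi(\gamma)|\le\vartheta$.

For this $\gamma$, Lemma 2(i) and (7) give
$$m^2\|\mu(p^\gamma)-\bar x_S\|^2\le\frac{\Gamma(p^\gamma)}\gamma\,f\,(fD_S^2+\vartheta)\le(1+\varepsilon/2)^2f^2D_S^2.$$
We return $\mu(p^\gamma)$ to accuracy $\varepsilon/(2n)$, which is at most $\frac\varepsilon2\cdot\frac fmD_S$. ∎

## D Proof of the Approximation of SoftMean

Write $\|\cdot\|_k$ for the Schatten $k$-norm. The parameters satisfy $\alpha\le1/5$, $g\le2f$, $g<n/2$ and $k=O(\alpha^{-1}\log n)$.

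Since $-1\le u_i\le1-p_i$, the weights stay in $(0,1]$. If $\ell>0$, the inputs are not all equal, so $M\ne0$ in every iteration. Finally, $e_iu_i=\min\{e_i^2,|e_i|\}\ge u_i^2$.

**Lemma 3.** *The output $z$ of Algorithm 2 satisfies $m^2\|z-\bar x_S\|^2\le(1+5\alpha)f\Lambda_S(z)$ for every $S$.*

*Proof.* If $\ell=0$, fewer than $g$ inputs differ from $c$, and (2) gives the claim. Otherwise $z=\mu(p)$ and $W\le\alpha^2f/4$. Write $\Lambda=\Lambda_S(z)$.

Splitting according to whether $|e_i|\le1$, we get $\sum_{i\in B}|e_i|\le\sqrt{fW}+W\le\alpha f$. Hence
$$\sum_{i\in B}p_i=f-\sum_{i\in B}e_i-\sum_{i\in B}p_i\tau_i\le g-\sum_{i\in B}p_i\tau_i=\sum_{j\in S}p_j\tau_j.\tag{8}$$

Let $w_j=\min\{1-p_j,\,p_j\tau_j\}$, so that $1-p_j=w_j+(e_j)_+$. Since $\sum_ip_iy_i=0$,
$$m(\bar x_S-z)=\underbrace{\sum_{j\in S}w_jy_j-\sum_{i\in B}p_iy_i}_{V_1}+\underbrace{\sum_{j\in S}(e_j)_+\,y_j}_{V_2}.$$

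Since $e_j\le1$, we have $\sum_j(e_j)_+^2\le W$. So (2) gives $\|V_2\|^2\le W\Lambda\le\alpha^2f\Lambda/4$.

For $V_1$, note that $w_j^2/p_j\le(1-p_j)\tau_j$. By (2) and (8),
$$\|V_1\|^2\le\lambda_{\max}(M)\sum_{j\in S}\tau_j\le(1+\beta)\,g\Lambda\,\frac{\lambda_{\max}(M)\operatorname{tr}M^{k-1}}{\operatorname{tr}M^k}.$$
The matrix $M$ has rank at most $n$, so Hölder's inequality gives $\operatorname{tr}M^{k-1}\le n^{1/k}\|M\|_k^{k-1}$. Also $\lambda_{\max}(M)\le\|M\|_k$. The fraction is therefore at most $n^{1/k}\le1+\alpha$.

Combining the two bounds,
$$m\|\bar x_S-z\|\le\Big((1+\alpha)\sqrt{1+\beta}+\frac\alpha2\Big)\sqrt{f\Lambda}\le(1+2\alpha)\sqrt{f\Lambda}.$$
The lemma follows because $(1+2\alpha)^2\le1+5\alpha$. ∎

To count the iterations, we use the potential
$$\Psi(p)=g\log\|M(p)\|_k+\sum_i(p_i-1-\log p_i).$$

**Lemma 4.** *Every update decreases $\Psi$ by at least $4h\beta f$.*

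*Proof.* Let $p'$ be the new weights and let $N=\sum_ip_iu_iy_iy_i^\top$. By (1), $M(p')\preceq M+hN$.

We have $-M\preceq N\preceq M$. For an orthonormal eigenbasis $(v_l)$ of $N$, this and Jensen's inequality give
$$\|N\|_k^k\le\sum_l(v_l^\top Mv_l)^k\le\operatorname{tr}M^k.$$
By Hölder's inequality for Schatten norms, any product of $k$ factors from $\{M,N\}$ has trace at most $\operatorname{tr}M^k$. We expand the $k$-th power and use $(1+h)^k-1-kh\le(kh)^2$, which holds because $kh\le1$:
$$\operatorname{tr}(M+hN)^k\le\operatorname{tr}M^k+kh\operatorname{tr}(M^{k-1}N)+(kh)^2\operatorname{tr}M^k.$$
So the first term of $\Psi$ increases by at most
$$h\sum_ip_iu_i\tau_i^*+gkh^2\le h\sum_ip_iu_i\tau_i+2h\beta g.$$

Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the second term of $\Psi$ increases by at most $h\sum_i(p_i-1)u_i+h^2W$.

An update takes place only when $W>\alpha^2f/4=16\beta f$. Therefore
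$$\Psi(p')-\Psi(p)\le-hW+h^2W+2h\beta g\le-\frac{hW}2+4h\beta f\le-4h\beta f.\qquad∎$$

**Lemma 5.** *The initial weights $p^0$ satisfy $\Psi(p^0)-\Psi(p)\le g\log(11n^2)$ for all $p\in(0,1]^n$.*

*Proof.* Scaling the inputs adds a constant to $\Psi$, so we may assume $\ell=1$. Let $J=\lceil g\rceil$, and let $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ be the sorted distances from $c$. Then $\ell_{(J)}=1$. Put $A=\sum_{j<J}\log\ell_{(j)}^2$.

By (1), $\|M(p^0)\|_k\le\operatorname{tr}M(p^0)\le\sum_ip_i^0\ell_i^2\le n$. Hence $\Psi(p^0)\le g\log n+A$.

Now fix $p$ and let $z=\mu(p)$. Relabel the inputs so that the distances $R_j=\|x_j-z\|$ are nonincreasing. For $j\le J$, the inputs $x_j,\dots,x_n$ form a strict majority. Each coordinate of the median $c$ therefore lies between their smallest and largest values in that coordinate. It follows that
$$\|c-z\|^2\le\sum_{i\ge j}\|x_i-z\|^2\le nR_j^2.$$
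These $n-j+1$ inputs thus lie within $2\sqrt n\,R_j$ of $c$, and so $\ell_{(j)}^2\le4nR_j^2$.

Since $\|M(p)\|_k\ge p_jR_j^2$, for $j\le J$ we have
$$p_j-1-\log p_j\ge\max\big\{0,\ \log R_j^2-\log\|M(p)\|_k-1\big\}.$$
Take $\omega_j=1$ for $j<J$ and $\omega_J=g-J+1\in(0,1]$. These numbers sum to $g$, and every term $p_i-1-\log p_i$ is nonnegative. Hence
$$\Psi(p)\ge\sum_{j\le J}\omega_j\,(\log R_j^2-1)\ge A-g\log(4n)-g\ge A-g\log(11n).\qquad∎$$

*Proof of Theorem 2(b) and (c).* By Lemmas 4 and 5, the number of iterations is at most
$$I=1+\frac{k\log(11n^2)}{2\beta^2}=O(\alpha^{-5}\log^2n).$$
By Lemma 3, we may apply (3) with $t=(1+5\alpha)f$. Here $m-t=(n-2f)(1-\varepsilon f/n)>0$, and
$$\frac t{m-t}=\frac f{n-2f}\Big(1+\frac{\varepsilon(n-f)}{n-\varepsilon f}\Big)\le(1+\varepsilon)\frac f{n-2f}.$$
This is the bound on $\xi$. The bounds on $\kappa$ and $\zeta$ follow from $\lambda_{\max}(M_S)\le\operatorname{tr}M_S$ and (6).

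Steps 1 and 2 take time $O(nd)$. For exact scores, we then express the inputs in an orthonormal basis of their span, in time $O(n^2d)$. Each iteration afterwards costs $O(n^3\log k)$ by repeated squaring. This proves (b).

For (c), observe that $\tau_i^*$ is proportional to $\|M^{(k-1)/2}y_i\|^2$. In each iteration, draw a fresh normalized Gaussian matrix $\Pi$ with $O(\beta^{-2}\log(nI/\eta))$ rows. By the Johnson–Lindenstrauss lemma, $\Pi$ preserves these $n$ squared norms within factors $1\pm\beta/3$, with probability at least $1-\eta/I$. Rescaling the estimates so that $\sum_ip_i\tau_i=g$ then gives admissible scores.

Multiplying a vector by $M$ costs $O(nd)$. So each row of $\Pi M^{(k-1)/2}$, together with its products with all the $y_i$, costs $O(knd)$. We halt after at most $I$ iterations. A union bound over the iterations gives the success probability, and multiplying the costs gives the stated time. ∎
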